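\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\q}[1]{\dot{\mathbf{#1}}}
\newcommand{\ten}[1]{\dot{\mathcal{#1}}}
\newcommand{\Ac}{\q{A}_{CoR}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ran}{\mathcal{R}}

\title{A Short Proof of the Error Bounds for\\ Randomized Quaternion UTV Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the deterministic and average-case error bounds of Yang, Miao, Jiang, Zhang and Kou for the compressed randomized quaternion URV (CoR-QURV) decomposition. First, the two-sided approximation is shown to be at least as accurate as any matrix whose columns lie in the range of the left sketch. Next, it is compared with a real multiple of one explicit matrix. The residual has three orthogonal parts, and two choices of the multiple give the two bounds, both in sharper form. The proof uses only the quaternion singular value decomposition, the Pythagorean theorem and the mean of an inverse chi-square variable. The tensor bounds follow by summation over slices. Finally, examples show that three details of the original text (a constant, a half step of the power scheme and a normalizing factor) must be corrected for the statements to be true.
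\end{abstract}

\section{Introduction}\label{sec:intro}

A quaternion can hold the three channels of a color pixel, so color images and videos are naturally stored as quaternion matrices and tensors. Such data are often close to low rank. The best low-rank approximation comes from the quaternion singular value decomposition (QSVD) \cite{Zhang}, or from its transform-based tensor version \cite{MK}. Because these are expensive, Liu, Ling and Jia \cite{LLJ} carried the randomized SVD of \cite{HMT} over to quaternions.

The UTV decomposition is a cheaper alternative with a triangular middle factor. Yang \textit{et al.} \cite{YMJZK} proposed its randomized quaternion forms, CoR-QURV for matrices and CoR-QTURV for tensors. Their main result is a deterministic bound on the Frobenius error \cite[Theorem 5.2]{YMJZK}, together with its average-case form \cite[Theorem 5.6]{YMJZK}. The proof separates the errors of the left and right projections. For each of them it appeals to the real analysis of Kaloorazi and de Lamare \cite{KdL}, which rests on the $3\times3$ block QR factorization of Gu \cite{Gu}. The average-case form further needs Gaussian concentration, a tail bound for the pseudoinverse of a quaternion Gaussian matrix \cite{LLJ}, and two tail integrals.

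For one-sided projections of real matrices, a shorter method is to compare the projection with one explicit matrix; see Boutsidis, Drineas and Magdon-Ismail \cite{BDM} and the survey \cite{EKN}. The bound obtained in this way, like its versions for the power scheme \cite{ZSKA,Sai}, grows without limit as the test matrix degenerates. It therefore does not give the deterministic bound of \cite{YMJZK}, whose denominators keep it finite. Estimates of this finer kind have been derived by computing with the projector itself, through a block factorization \cite{Gu} or through parallel sums of matrices \cite{TW}. The observation of this paper is that it is enough to multiply the comparison matrix by a real number.

The contributions are the following.
\begin{itemize}
\item Both bounds are derived from the single inequality \eqref{eq:key}. No block factorization, formula for a projector or operator inequality is used. The right projection needs no estimate, so one of the two error terms of \cite{YMJZK} disappears.
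\item The probabilistic part is reduced to one chi-square moment. It yields the average-case bound exactly as stated in \cite{YMJZK}, and lowers its constant from order $N/(P+1)$ to order $\sqrt{N/(P+1)}$, where $N$ is the number of columns and $P$ is the oversampling parameter.
\item The deterministic bound is proved with the constant $\tau$ and the power scheme that appear in its original proof. The printed statement and the printed algorithm differ from these, and the printed average-case tensor bound has an extra factor $1/I_3$. Each of the three discrepancies is shown to produce a false statement.
\end{itemize}

Several ingredients are borrowed. The comparison matrix is classical in subspace iteration \cite{Saad,HMT,Gu,BDM}. For real one-sided iteration, inequality \eqref{eq:det} is due to Gu \cite[Theorem 4.4]{Gu}. Reductions of other randomized UTV methods to the randomized SVD appear in \cite{MQH,GM}. The identity $\min_t\{(1-t)^2a+t^2b\}=ab/(a+b)$, which dictates our multiple, is the scalar case of the variational formula for parallel sums \cite{AD}.

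Section \ref{sec:pre} fixes the notation, and Section \ref{sec:alg} recalls the algorithms. The bounds are proved in Section \ref{sec:theory}. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:con} concludes. The Gaussian moment is computed in the Appendix.

\section{Notations and preliminaries}\label{sec:pre}

\subsection{Notations}
Vectors, matrices and tensors over the quaternions $\HH$ are written $\q{a}$, $\q{A}$ and $\ten{A}$. We write $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\mathbf e_j$ for the $j$th coordinate vector. Scalars act on columns from the right, and $\Ran(\q{A})$ is the set of all vectors $\q{A}\q{x}$. Real scalars commute with all quaternions.

\subsection{Preliminary of quaternion matrix}
The following theorem is the only result quoted from the literature.

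\begin{theorem}[QSVD \cite{Zhang}]
Let $\q{A}\in\HH^{M\times N}$ and $n=\min(M,N)$. There are unitary matrices $\q{U}=[\q{u}_1,\dots,\q{u}_M]$ and $\q{V}=[\q{v}_1,\dots,\q{v}_N]$ and real numbers $\sigma_1\ge\dots\ge\sigma_n\ge0$ such that $\q{A}=\sum_{i\le n}\sigma_i\q{u}_i\q{v}_i^H$.
\end{theorem}

Multiplication by a unitary matrix on either side preserves $\|\cdot\|_F$. If $\q{\Pi}_1,\q{\Pi}_2$ are orthogonal projectors, then in suitable orthonormal bases the map $\q{B}\mapsto\q{\Pi}_1\q{B}\q{\Pi}_2$ keeps one block of entries and erases the rest. Hence
\begin{equation}\label{eq:proj}
\|\q{A}-\q{\Pi}_1\q{A}\q{\Pi}_2\|_F\le\|\q{A}-\q{B}\|_F
\qquad\text{whenever }\q{B}=\q{\Pi}_1\q{B}\q{\Pi}_2 .
\end{equation}
If $\q{G}$ has full row rank, then $\q{G}^\dagger=\q{G}^H(\q{G}\q{G}^H)^{-1}$ is a right inverse of $\q{G}$, and $\q{G}^\dagger\q{G}$ is an orthogonal projector.

A quaternion matrix is called \emph{Gaussian} if the real components of all its entries are independent $N(0,1)$ variables. Multiplication by a fixed unitary matrix is a real linear isometry, so it preserves this law. If $\q{w}$ is a Gaussian row and $\q{W}$ is fixed with orthonormal columns, then completing $\q{W}$ to a unitary matrix shows that $\q{w}\q{W}$ is Gaussian. In particular,
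\begin{equation}\label{eq:second}
\EE|\q{w}\q{g}|^2=4\|\q{g}\|_2^2\qquad\text{for every fixed column }\q{g}.
\end{equation}

\subsection{Preliminary of quaternion tensor}
Let $\mathcal D$ be a unitary transform along the third mode of $\HH^{I_1\times I_2\times I_3}$, such as the quaternion discrete cosine transform used in \cite{YMJZK}. Denote the frontal slices of $\mathcal D(\ten{A})$ by $\q{A}^{(k)}$. The $\star_{QT}$-product of \cite{MK} multiplies corresponding transformed slices. Since $\mathcal D$ is unitary,
\begin{equation}\label{eq:parseval}
\|\ten{A}\|_F^2=\sum_{k=1}^{I_3}\|\q{A}^{(k)}\|_F^2 .
\end{equation}
For tensors of higher order, $k$ is read as a multi-index and nothing else changes.

\section{Randomized quaternion UTV decompositions}\label{sec:alg}

The matrix algorithm compresses $\q{A}$ from both sides and then triangularizes the small core.

\begin{algo}[CoR-QURV]\label{alg}
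The input is $\q{A}\in\HH^{M\times N}$ and integers $1\le l\le\min(M,N)$, $p\ge0$.
\begin{enumerate}
\item Draw a Gaussian test matrix $\q{\Omega}\in\HH^{N\times l}$.
\item Form the left sketch $\q{Y}=(\q{A}\q{A}^H)^p\q{A}\q{\Omega}$ and the right sketch $\q{Z}=\q{A}^H\q{Y}$.
\item Compute thin QR factorizations $\q{Y}=\q{Q}_1\q{R}_1$ and $\q{Z}=\q{Q}_2\q{R}_2$.
\item Compute a column-pivoted QR factorization $\q{Q}_3\q{R}_3\mathbf P^T$ of $\q{M}=\q{Q}_1^H\q{A}\q{Q}_2$.
\item Return $\Ac=(\q{Q}_1\q{Q}_3)\,\q{R}_3\,(\q{Q}_2\mathbf P)^H$ in factored form.
\end{enumerate}
\end{algo}

With the projectors $\q{\Pi}_i=\q{Q}_i\q{Q}_i^H$, $i=1,2$, the output is $\Ac=\q{\Pi}_1\q{A}\q{\Pi}_2$. The tensor algorithm CoR-QTURV applies Algorithm \ref{alg} to every slice $\q{A}^{(k)}$ with one common $\q{\Omega}$, and then applies $\mathcal D^{-1}$. Its output is denoted by $\ten{A}_{CoR}$.

\begin{remark}\label{rem:listing}
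The two sketches carry the powers $2p+1$ and $2p+2$ of the singular values. These are the powers in the proof of \cite[Theorem 5.2]{YMJZK} and in \cite[Algorithm 4]{KdL}. The listing \cite[Algorithm 4.1]{YMJZK} instead stops half a step earlier: for $p\ge1$ it takes $\q{Z}=(\q{A}^H\q{A})^p\q{\Omega}$ and $\q{Y}=\q{A}\q{Z}$. (Its labels $\q{Q}_1,\q{Q}_2$ must be exchanged for the sizes to match.) We call this the \emph{shortened scheme} and cover it in Remark \ref{rem:short}.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

The first step removes the right projection from the problem. It needs no assumption on the rank of the sketches.

\begin{theorem}\label{th:compare}
For every $\q{X}\in\HH^{l\times N}$, we have $\|\q{A}-\Ac\|_F\le\|\q{A}-\q{Y}\q{X}\|_F$.
\end{theorem}

\begin{proof}
Let $\q{\Pi}$ be the orthogonal projector onto $\Ran(\q{Y}\q{X})$. The columns of $\q{\Pi}\q{A}$ lie in $\Ran(\q{Y})\subseteq\Ran(\q{Q}_1)$, and those of $(\q{\Pi}\q{A})^H=\q{A}^H\q{\Pi}$ lie in $\Ran(\q{A}^H\q{Y})\subseteq\Ran(\q{Q}_2)$. Thus $\q{\Pi}\q{A}=\q{\Pi}_1(\q{\Pi}\q{A})\q{\Pi}_2$, and two uses of \eqref{eq:proj} give
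\[
\|\q{A}-\Ac\|_F\le\|\q{A}-\q{\Pi}\q{A}\|_F\le\|\q{A}-\q{Y}\q{X}\|_F.\qedhere
\]
\end{proof}

Fix a QSVD of $\q{A}$ and integers $K\ge1$, $P\ge0$ with $K+P\le l$ and $\sigma_K>0$. Let $\q{A}_K=\sum_{j\le K}\sigma_j\q{u}_j\q{v}_j^H$ and $\q{A}_0=\q{A}-\q{A}_K$. With the convention $\sigma_{n+1}=0$, put
\[
r=l-P,\qquad \gamma=\frac{\sigma_{r+1}}{\sigma_K}\le1,\qquad
\tau=\frac{\sigma_{r+1}}{\sigma_1}\gamma^{2p},\qquad
\eta=\sqrt K\sigma_1\tau,\qquad \alpha=\gamma\eta,\qquad\beta=\gamma\tau .
\]
Let $\q{w}_i=\q{v}_i^H\q{\Omega}$ be the rows of $\q{V}^H\q{\Omega}$. The first $r$ of them form $\q{\Omega}_1$, and the others form $\q{\Omega}_2$. An empty matrix has norm zero.

\begin{theorem}[Deterministic bound]\label{th:det}
Let $\q{\Omega}$ be any test matrix for which $\q{\Omega}_1$ has full row rank, and let $x=\|\q{\Omega}_2\|_2\|\q{\Omega}_1^\dagger\|_2$. Then
\begin{equation}\label{eq:det}
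\|\q{A}-\Ac\|_F^2\le\|\q{A}_0\|_F^2+\frac{\eta^2x^2}{1+\tau^2x^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:detold}
\|\q{A}-\Ac\|_F\le\|\q{A}_0\|_F+\sqrt{\frac{\alpha^2x^2}{1+\beta^2x^2}}+\sqrt{\frac{\eta^2x^2}{1+\tau^2x^2}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\q{g}_j=\q{\Omega}_1^\dagger\mathbf e_j$ and $\q{X}=\sum_{j\le K}\sigma_j^{-2p}\q{g}_j\q{v}_j^H$. Since $\q{Y}=\sum_{i\le n}\sigma_i^{2p+1}\q{u}_i\q{w}_i$, and $\q{w}_i\q{g}_j=\delta_{ij}$ for $i\le r$,
\[
\q{Y}\q{X}=\q{A}_K+\q{E},\qquad
\q{E}=\sum_{r<i\le n}\ \sum_{j\le K}\sigma_i\Big(\frac{\sigma_i}{\sigma_j}\Big)^{2p}\q{u}_i(\q{w}_i\q{g}_j)\q{v}_j^H .
\]
The matrices $\q{U}^H\q{A}_0\q{V}$ and $\q{U}^H\q{A}_K\q{V}$ occupy disjoint parts of the diagonal, and $\q{U}^H\q{E}\q{V}$ lies strictly below it, because $j\le K\le r<i$. So for every real $t$, Theorem \ref{th:compare} applied to $t\q{X}$ gives
\begin{equation}\label{eq:key}
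\|\q{A}-\Ac\|_F^2\le\|\q{A}_0\|_F^2+(1-t)^2\|\q{A}_K\|_F^2+t^2\|\q{E}\|_F^2 .
\end{equation}
Here $\|\q{A}_K\|_F^2\le K\sigma_1^2$, and
\begin{equation}\label{eq:E}
\|\q{E}\|_F^2\le\gamma^{4p}\sum_{r<i\le n}\ \sum_{j\le K}\sigma_i^2|\q{w}_i\q{g}_j|^2
\le\sigma_1^2\tau^2\sum_{j\le K}\|\q{\Omega}_2\q{g}_j\|_2^2\le K\sigma_1^2\tau^2x^2 .
\end{equation}
For $t=1/(1+\tau^2x^2)$, the last two terms of \eqref{eq:key} therefore sum to at most
\[
K\sigma_1^2\big((1-t)^2+t^2\tau^2x^2\big)=\frac{\eta^2x^2}{1+\tau^2x^2}.
\]
This is \eqref{eq:det}. Taking square roots gives \eqref{eq:detold}, even without its middle term.
\end{proof}

\begin{remark}\label{rem:tau}
Inequality \eqref{eq:detold} is \cite[Theorem 5.2]{YMJZK}, with the value of $\tau$ that the estimates in its proof produce. The statement there prints $\tau'=\beta/\sigma_{r+1}=\tau/\sigma_K$ instead. If $\sigma_K\ge1$, then $\tau'\le\tau$ and the printed version follows as well. Otherwise it can fail; see Example \ref{ex:det}.
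\end{remark}

The average case requires one fact about Gaussian matrices.

\begin{proposition}\label{pr:gauss}
A Gaussian matrix $\q{G}\in\HH^{r\times(r+P)}$, $P\ge0$, has full row rank almost surely, and $\EE\|\q{G}^\dagger\mathbf e_j\|_2^2\le1/(4P+2)$ for each $j\le r$.
\end{proposition}

See the Appendix for the proof.

\begin{theorem}[Average-case bound]\label{th:avg}
Let $\q{\Omega}$ be Gaussian and $\nu_0=\sqrt{2N/(2P+1)}$. Then
\begin{equation}\label{eq:avg}
\EE\|\q{A}-\Ac\|_F^2\le\|\q{A}_0\|_F^2+\frac{2K\gamma^{4p}}{2P+1}\sum_{r<i\le n}\sigma_i^2\le\|\q{A}_0\|_F^2+\nu_0^2\eta^2 .
\end{equation}
In particular, for $p\ge1$ the bound of \cite[Theorem 5.6]{YMJZK} holds:
\begin{equation}\label{eq:avgold}
\EE\|\q{A}-\Ac\|_F\le\|\q{A}_0\|_F+(1+\gamma)\sqrt K\,\nu\,\sigma_{r+1}\gamma,
\qquad \nu=(6\sqrt N+3)\frac{e\sqrt{4N+2}}{P+1}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\q{V}^H\q{\Omega}$ is Gaussian, so for $i>r$ the row $\q{w}_i$ is independent of $\q{g}_j$. By \eqref{eq:second} and Proposition \ref{pr:gauss}, $\EE|\q{w}_i\q{g}_j|^2\le2/(2P+1)$. Taking $t=1$ in \eqref{eq:key} and using the first inequality of \eqref{eq:E} gives \eqref{eq:avg}.

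By the Cauchy--Schwarz inequality, the mean error is then at most $\|\q{A}_0\|_F+\sqrt K\nu_0\sigma_{r+1}\gamma^{2p}$. This implies \eqref{eq:avgold}, since $\gamma^{2p}\le\gamma$ and, as $P+1\le N$, also $\nu_0\le\sqrt2N/(P+1)\le\nu$.
\end{proof}

For $p=0$ and $r=K$, \eqref{eq:avg} recovers the constant of \cite[Theorem 1]{LLJ}. Its real one-sided counterpart for $r=K$ and general $p$ is in \cite{ZSKA}.

\begin{remark}[The shortened scheme]\label{rem:short}
The proof of Theorem \ref{th:compare} uses only the relation $\q{Z}=\q{A}^H\q{Y}$ between the sketches. In the shortened scheme $\q{Y}=\q{A}\q{Z}$, so that theorem applies to $\q{A}^H$ with left sketch $\q{Z}=\sum_{i\le n}\sigma_i^{2p}\q{v}_i\q{w}_i$. Exchanging $\q{u}_i$ and $\q{v}_i$ in $\q{X}$ and $\q{E}$, the same proofs give \eqref{eq:det} and \eqref{eq:avg} with $2p$ replaced by $2p-1$ throughout. Since $2p-1\ge1$, inequality \eqref{eq:avgold} holds unchanged.
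\end{remark}

\begin{remark}[Truncation]
The original proof also covers $\q{Q}_1\q{M}_K\q{Q}_2^H$, where $\q{M}_K$ is a best approximation of $\q{M}$ of rank at most $K$. So does the present one. Indeed, $t\q{X}$ has rank at most $K$, so the matrix $\q{\Pi}\q{A}$ in the proof of Theorem \ref{th:compare} equals $\q{Q}_1\q{C}\q{Q}_2^H$ with $\operatorname{rank}\q{C}\le K$. Its squared error is $\|\q{A}-\Ac\|_F^2+\|\q{M}-\q{C}\|_F^2$, which does not increase when $\q{C}$ is replaced by $\q{M}_K$.
\end{remark}

We turn to tensors. Take $M=I_1$ and $N=I_2$, and assume that every slice $\q{A}^{(k)}$ has rank at least $K$, so that its quantities $\gamma_k,\eta_k,\tau_k$ are defined. Let $\ten{A}_0$ be the tensor with transformed slices $\q{A}^{(k)}_0$.

\begin{theorem}[Tensor bounds]\label{th:tensor}
If $\q{\Omega}_1$ has full row rank for every slice, and $x_k$ is the value of $x$ for slice $k$, then
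\[
\|\ten{A}-\ten{A}_{CoR}\|_F\le\|\ten{A}_0\|_F+\Big(\sum_{k=1}^{I_3}\frac{\eta_k^2x_k^2}{1+\tau_k^2x_k^2}\Big)^{1/2}.
\]
If $\q{\Omega}$ is Gaussian, then
\[
\EE\|\ten{A}-\ten{A}_{CoR}\|_F\le\|\ten{A}_0\|_F+\nu_0\Big(\sum_{k=1}^{I_3}\eta_k^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Sum \eqref{eq:det}, respectively \eqref{eq:avg}, over the slices, apply \eqref{eq:parseval}, and take square roots as before. No independence between slices is needed.
\end{proof}

Since $(\sum a_k^2)^{1/2}\le\sum a_k$ for $a_k\ge0$, the first bound implies \cite[Theorem 5.9]{YMJZK}, with $\tau_k$ read as in Remark \ref{rem:tau}. For $p\ge1$ the second implies
\begin{equation}\label{eq:tenold}
\EE\|\ten{A}-\ten{A}_{CoR}\|_F\le\|\ten{A}_0\|_F+\sqrt K\,\nu\sum_{k=1}^{I_3}(1+\gamma_k)\sigma^{(k)}_{r+1}\gamma_k .
\end{equation}
In \cite[Theorem 5.10]{YMJZK} this sum is divided by $I_3$. That version follows from Theorem \ref{th:tensor} when $I_3\le\nu/\nu_0$, but it is false in general; see Example \ref{ex:avg}.

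\section{Examples}\label{sec:ex}

This section shows that the corrections made above cannot be avoided. It plays no part in the proofs.

Take $\q{A}=c\operatorname{diag}(1,1,\gamma)$ with $c>0$ and $0<\gamma<1$, and let $\q{U}=\q{V}=\mathbf I_3$, $K=l=2$, $P=0$. Then $\|\q{A}_0\|_F=c\gamma$. Let $\q{\Omega}_1$ be invertible and $\q{z}=\q{\Omega}_2\q{\Omega}_1^{-1}$. Put $m=2p+1$ for Algorithm \ref{alg} and $m=2p$ for the shortened scheme. The sketches have full column rank, so the proof of Theorem \ref{th:compare} shows that $\Ac$, respectively $\Ac^H$, is the projection of $\q{A}$ onto $\Ran(\q{A}^m\q{\Omega})$. The orthogonal complement of this space is spanned by $(-\gamma^m\q{z},\,1)^H$. Therefore
\begin{equation}\label{eq:exact}
\|\q{A}-\Ac\|_F=c\sqrt{\frac{y^2+\gamma^2}{y^2+1}},\qquad y=\gamma^m\|\q{z}\|_2 .
\end{equation}

\begin{example}\label{ex:det}
Let $\gamma=0.1$, $c=0.01$, $\q{\Omega}_1=\mathbf I_2$ and $\q{\Omega}_2=(0,\gamma^{-2p})$. Then
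\[
\alpha x=\sqrt2\,c\gamma^2,\qquad \eta x=\sqrt2\,c\gamma,\qquad \eta/\tau'=\sqrt2\,c^2 .
\]
For Algorithm \ref{alg} we have $y=\gamma$, and the error is $c\gamma\sqrt{2/1.01}>1.4\,c\gamma$. With $\tau'$ in place of $\tau$, the right side of \eqref{eq:detold} is at most $c\gamma+\alpha x+\eta/\tau'<1.3\,c\gamma$. So the bound fails with $\tau'$.

For the shortened scheme we have $y=1$, and the error exceeds $7c\gamma$. With either constant, the right side of \eqref{eq:detold} is at most $c\gamma+\alpha x+\eta x<3c\gamma$. So the exponent $2p$ requires the last half step.
\end{example}

\begin{example}\label{ex:avg}
Let $\q{\Omega}$ be Gaussian, so that $\q{z}\ne0$ almost surely. Fix $\gamma$ and $p$, and let $\q{A}^{(k)}=2^{-k}\operatorname{diag}(1,1,\gamma)$. By \eqref{eq:exact}, in either scheme the mean error is $\rho\|\ten{A}_0\|_F$, where $\rho>1$ does not depend on $I_3$. Moreover $\|\ten{A}_0\|_F\ge\gamma/2$, and the sum in \eqref{eq:tenold} stays bounded as $I_3\to\infty$. Hence that sum cannot be divided by $I_3$.

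Nor does \eqref{eq:avgold} extend to $p=0$, where the listing of \cite{YMJZK} forms no right sketch. In that case the matrix error divided by $c\gamma$ tends to $(1+\|\q{z}\|_2^2)^{1/2}>1$ as $\gamma\to0$. By Fatou's lemma its mean stays away from $1$, whereas the right side of \eqref{eq:avgold} divided by $c\gamma$ tends to $1$.
\end{example}

\section{Conclusion}\label{sec:con}

The error analysis of CoR-QURV reduces to the Pythagorean inequality \eqref{eq:key}. The choice $t=1/(1+\tau^2x^2)$ gives the deterministic bound, and the choice $t=1$ gives the average-case bound. Summation over slices gives the bounds for CoR-QTURV. Only real scalars are ever commuted, so no real or complex representation of a quaternion matrix is needed, and the deterministic proof applies equally to real and complex matrices.

\appendix
\section{Proof of Proposition \ref{pr:gauss}}

We use the standard device of conditioning on all rows but one.

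\begin{proof}
Let $\q{w}$ be the $j$th row of $\q{G}$, and condition on the other $r-1$ rows. Their common kernel has dimension at least $P+1$. Choose $\q{W}$, depending only on these rows, with $P+1$ orthonormal columns in the kernel. The row $\q{h}=\q{w}\q{W}$ is Gaussian, so $\|\q{h}\|_2^2$ is chi-square with $4P+4$ degrees of freedom, and it is almost surely positive.

The vector $\q{b}=\q{W}\q{h}^H/\|\q{h}\|_2^2$ satisfies $\q{G}\q{b}=\mathbf e_j$. As $j$ was arbitrary, $\q{G}$ has full row rank almost surely. Also $\|\q{G}^\dagger\mathbf e_j\|_2=\|\q{G}^\dagger\q{G}\q{b}\|_2\le\|\q{b}\|_2=1/\|\q{h}\|_2$. Finally,
\[
\EE\|\q{h}\|_2^{-2}=\frac{\int_0^\infty u^{2P}e^{-u/2}\,du}{\int_0^\infty u^{2P+1}e^{-u/2}\,du}=\frac1{4P+2}.\qedhere
\]
\end{proof}

\end{document}
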